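# Approximating ellipsoidal and polyhedral uncertainty with knapsack constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poss (2018) approximates an axis-parallel ellipsoid of $\mathbb R^n$ within $1+\epsilon$ by using one knapsack constraint in an extended space of dimension $O(n^2/\epsilon)$. We study how small such descriptions can be, when all coefficients are non-negative and the nominal costs are left unchanged.

With one constraint, $O(n\log n/\sqrt\epsilon)$ variables suffice. This is optimal for small $\epsilon$ if each variable affects one cost and there are at most $1+\sqrt n/\ln(n/\epsilon)$ constraints. Without these restrictions, we obtain size $O(n\log(n/\epsilon))$ and prove the lower bound $\Omega(n\log(1/\epsilon)+n\log n/\log\log n)$. The second term is attained for a large constant approximation factor.

We then show that non-negativity can have a much higher price. There is a polytope with an extended formulation of size $O(n)$ whose knapsack approximations within a factor $n^{1/2-\delta}$ have size $\exp(\Omega(n^{\delta/2}/\log n))$, for every fixed $0<\delta\le1/2$. The same holds for the intersection of a box with a suitable ellipsoid that is not axis-parallel. The exponent $1/2$ is optimal.

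*Keywords:* robust optimization, knapsack uncertainty, ellipsoidal uncertainty, extended formulations, lower bounds

## 1. Introduction

Robust optimization protects a decision against all the cost vectors of a prescribed uncertainty set [1]. For combinatorial problems, the difficulty of this task depends heavily on how that set is described [2]. Let $N=\{1,\dots,n\}$. Given a feasibility set $\mathcal X\subseteq\{0,1\}^n$, nominal costs $c$, deviations $d\ge0$ and an uncertainty set $\mathcal U$, the robust problem is

$$CO_d(\mathcal U)\qquad \min_{x\in\mathcal X}\Big(c^Tx+\max_{\xi\in\mathcal U}\sum_{i\in N}\xi_id_ix_i\Big).$$

Bertsimas and Sim [3] reduced it to $n+1$ nominal problems when $\mathcal U$ is a budgeted set. Poss [4] generalized their result to *extended knapsack sets*

$$\mathcal K=\{H\eta:\eta\in\mathcal U_{ext}\},\qquad \mathcal U_{ext}=\{\eta\in\mathbb R^\ell:A\eta\le b,\ 0\le\eta\le\bar\eta\},\tag{1}$$

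where $H\in\mathbb R_+^{n\times\ell}$, $A\in\mathbb R_+^{s\times\ell}$, and $b,\bar\eta\ge0$. We call $\sigma=s+\ell$ the *size* of the description. We call it *separable* if each column of $H$ has at most one non-zero entry, which is the partition assumption of [4].

**Theorem 1** ([4])**.** *If $\mathcal K$ is separable, then $CO_d(\mathcal K)$ reduces to $O(s^s\ell^s)$ nominal problems.*

Other uncertainty sets can be treated by approximation. Let $F_{\mathcal U}(x)=\max_{\xi\in\mathcal U}\xi^Tx$. We say that an extended knapsack set $\mathcal K$ is an *$\alpha$-approximation* of $\mathcal U$ if

$$F_{\mathcal U}(x)/\alpha\le F_{\mathcal K}(x)\le F_{\mathcal U}(x)\qquad\text{for all }x\in\mathbb R^n_+.\tag{2}$$

Thus $\mathcal K$ can replace $\mathcal U$ for all $d$ and $\mathcal X$, with the same nominal costs. Scaling the coordinates reduces axis-parallel ellipsoids, and their intersections with boxes containing the center, to

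$$\mathcal U_{ball}=\{\xi\ge0:\|\xi\|\le1\},\qquad \mathcal U^{box}_{ball}=\{\xi\in\mathcal U_{ball}:\xi\le\bar\xi\},$$

where $\|\cdot\|$ is the Euclidean norm. The approximation schemes of [4] rest on the following fact, which builds on Han et al. [5].

**Theorem 2** ([4], Sections 4 and 5)**.** *The sets $\mathcal U_{ball}$ and $\mathcal U_{ball}^{box}$ have separable $(1+\epsilon)$-approximations with $s=1$ and $\ell=O(n^2/\epsilon)$.*

We ask how far this size can be reduced, and whether the ellipsoid has to be axis-parallel. Both answers are known when coefficients of either sign are allowed. Ben-Tal and Nemirovski [6] approximate every ellipsoid by an extended formulation of size $O(n\log(1/\epsilon))$ and show that this order is optimal. Semidefinite descriptions of the ball are studied in [7].

The signs in (1) are useful beyond Theorem 1. They make the adversary's problem a packing linear program, for which fast parallel algorithms with multiplicative guarantees exist [8]. General equations can be enforced in a packing program by large rewards, but this adds a large term to $F_{\mathcal K}$ and destroys such guarantees. Definition (2), like the approach of [4], does not allow this term to be subtracted from the nominal costs.

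The usual lower bounds for extended formulations [9, 10] cannot measure the price of these signs, since they apply to all formulations. A price of this kind has been established for symmetry [11], but we know of no earlier one for non-negativity. Our bounds concern descriptions of uncertainty sets. Algorithms that call a nominal solver are a different subject, for which we refer to [12, 13].

**Our contributions.** In Section 2, we reduce the number of variables in Theorem 2 to $O(n\log n/\sqrt\epsilon)$. We prove a matching lower bound for separable descriptions when $\epsilon\le2^{-10}$ and $(s-1)\ln(n/\epsilon)\le\sqrt n$.

Section 3 allows any number of constraints and any $H\ge0$. We give a description of size $O(n\log(n/\epsilon))$ and a lower bound of $\Omega(n\log(1/\epsilon)+n\log n/\log\log n)$. Hence the size achieved in [6] is impossible with non-negative coefficients. Appendix A shows that $n\log n/\log\log n$ is the exact order for every sufficiently large constant factor $\alpha$.

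Section 4 contains our main result. We exhibit a polytope with an extended formulation of linear size whose $\alpha$-approximations satisfy
$$\alpha=\Omega\big(\sqrt n/(\log^2n\,\log^2(n\sigma))\big),$$
and we show that this trade-off is tight up to logarithmic factors. Section 5 transfers the bound to the intersection of a correlated ellipsoid with a box. Since a single constraint always gives $\alpha=O(\sqrt n)$, descriptions of polynomial size can improve on it only by a polylogarithmic factor in the worst case.

Throughout, $0<\epsilon\le1/2$, and $n$ is sufficiently large in asymptotic statements. We denote the columns of $A$ and $H$ by $a_l$ and $h_l$.

## 2. Ellipsoidal uncertainty with few knapsack constraints

We first improve Theorem 2 by the standard device of spacing the breakpoints geometrically.

**Proposition 1.** *Let $\tau=\min(1,\max_i\bar\xi_i)$. The set $\mathcal U^{box}_{ball}$ has a separable $(1+\epsilon)$-approximation with $s=1$ and*
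$$\ell=n\Big\lceil\frac{\ln(1+\tau\sqrt n)}{\ln(1+\sqrt\epsilon)}\Big\rceil=O\Big(\frac{n\log n}{\sqrt\epsilon}\Big).$$

*Proof.* Let $m=\ell/n$ and $t_r=((1+\sqrt\epsilon)^r-1)/\sqrt n$, so that $t_0=0$ and $t_m\ge\tau$. Let $g$ interpolate $t^2$ linearly between these points. Since $t_{r+1}-t_r=\sqrt\epsilon\,(t_r+1/\sqrt n)$, we have on $[t_r,t_{r+1}]$
$$0\le g(t)-t^2\le (t_{r+1}-t_r)^2/4\le\epsilon\,(t^2+1/n)/2 .$$
Define $\mathcal K$ by $\xi_i=\sum_{r=1}^m\eta_{ir}$ and
$$\sum_{i,r}(t_r+t_{r-1})\eta_{ir}\le1,\qquad 0\le\eta_{ir}\le\max\{0,\min(t_r,\bar\xi_i)-t_{r-1}\}.$$
The coefficients $t_r+t_{r-1}$ are the increasing slopes of $g$. Hence $\mathcal K$ consists of the vectors with $0\le\xi_i\le\min(t_m,\bar\xi_i)$ and $\sum_ig(\xi_i)\le1$, and it lies in $\mathcal U_{ball}^{box}$. Conversely, every $\xi\in\mathcal U^{box}_{ball}$ satisfies $\sum_ig(\xi_i)\le1+\epsilon$. As $g$ is convex and $g(0)=0$, we get $\xi/(1+\epsilon)\in\mathcal K$. $\square$

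A moderate number of additional constraints does not help.

**Theorem 3.** *Let $\epsilon\le2^{-10}$, $s\ge1$ and $(s-1)\ln(n/\epsilon)\le\sqrt n$. Every separable $(1+\epsilon)$-approximation of $\mathcal U_{ball}$ with $s$ constraints has $\ell=\Omega(n\log n/\sqrt\epsilon)$.*

We use the following observation, which holds for any $(1+\epsilon)$-approximation $\mathcal K$ of the ball. Taking $x=\xi$ in (2) gives $\|\xi\|\le1$ for all $\xi\in\mathcal K$. Therefore, if $x\ge0$ is a unit vector and $\xi$ attains $F_{\mathcal K}(x)$, then
$$\|\xi-x\|^2\le2-2/(1+\epsilon)\le2\epsilon.\tag{3}$$

*Proof of Theorem 3.* After deleting and rescaling variables, we have $\xi_i=\sum_{l\in L_i}\eta_l$ for a partition $L_1,\dots,L_n$ of the variables into non-empty sets. We may assume $\ell\le n^2/\epsilon$. Then $k_0:=8+16(s-1)\ln\ell$ satisfies $8s\le k_0\le40\sqrt n$.

Fix an integer $k\in[k_0,n/2]$ and put $\tau=k^{-1/2}$ and $\delta=4\sqrt\epsilon\,\tau\le\tau/8$. Call a variable *short* if $\bar\eta_l\le16\delta$. Call an index $i$ *poor* if the bounds $\bar\eta_l$ of its short variables sum to at most $\tau/8$. We claim that fewer than $k$ indices are poor.

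Suppose that $T$ is a set of $k$ poor indices. Draw $x_i$ independently and uniformly from $[0,\tau]$ for $i\in T$. Complete $x$ to a non-negative unit vector by using one coordinate outside $T$. Let $\xi=H\eta$ attain $F_{\mathcal K}(x)$, and let $\theta\in\mathbb R^s_+$ be optimal multipliers of the knapsack constraints. For $l\in L_i$, complementary slackness gives $\eta_l=\bar\eta_l$ if $a_l^T\theta<x_i$, and $\eta_l=0$ if $a_l^T\theta>x_i$.

Almost surely, at most $s\le k/8$ indices $i\in T$ have a tie $x_i=a_l^T\theta$. Indeed, $s+1$ ties place $s+1$ coordinates of $x$ in one of finitely many subspaces of dimension at most $s$. For an index without a tie, $\xi_i$ is a partial sum of $(\bar\eta_l)_{l\in L_i}$ when the variables are sorted by $a_l^T\theta$, equal values being sorted by index. By (3), at most $k/8$ indices have $|\xi_i-x_i|>\delta$. So, almost surely, at least $3k/4$ indices $i\in T$ have $x_i$ within $\delta$ of one of their partial sums.

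We now bound the probability of this event for a fixed order of the variables. The partial sums of a poor index cut $\mathbb R_+$ into segments and a half-line. The short segments have total length at most $\tau/8$. At most $\tau/(16\delta)+1$ other pieces meet $[0,\tau]$, and in each of them the points within $\delta$ of a partial sum have measure at most $2\delta$. Hence $x_i$ is within $\delta$ of a partial sum with probability at most
$$1/8+1/8+2\delta/\tau\le1/2.$$
By Hoeffding's inequality, this happens for $3k/4$ indices with probability at most $e^{-k/8}$.

It remains to count the orders. A non-zero $\theta$ can be scaled so that $\sum_j\theta_j=1$. The order is then constant on each face of an arrangement of at most $\binom\ell2$ hyperplanes in dimension $s-1$. Such an arrangement has at most $(2\binom\ell2+1)^{s-1}\le\ell^{2(s-1)}$ faces. Including $\theta=0$, at most $2\ell^{2(s-1)}$ orders occur. Since $2\ell^{2(s-1)}e^{-k/8}<1$, we have a contradiction, and the claim follows.

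At least $n/2$ indices are therefore not poor. With $\beta_k=16\delta=64\sqrt{\epsilon/k}$, this yields
$$\sum_{l:\ \bar\eta_l\le\beta_k}\frac{\bar\eta_l}{\beta_k}\ge\frac{n\tau}{16\beta_k}=\frac n{1024\sqrt\epsilon}.$$
Sum over the $\Omega(\log n)$ powers of $4$ in $[k_0,n/2]$. Since $\beta_{4k}=\beta_k/2$, each variable contributes at most $2$ to the total. $\square$

## 3. Ellipsoidal uncertainty with many knapsack constraints

With $O(\log(n/\epsilon))$ constraints per coordinate, the dependence on $\epsilon$ becomes logarithmic. This shortens the description but does not give a faster algorithm through Theorem 1, which is exponential in $s$.

The construction is the tent-map approximation of the square, due to Yarotsky [14] and used in mixed-integer programming by Beach et al. [15]. The underlying polytope is a degenerate Klee–Minty cube; see [16] for the planar projections of such cubes. What we add is the observation that, in suitable coordinates, both the polytope and its projection have non-negative coefficients.

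**Proposition 2.** *Let $m=\lceil\log_4(n/\epsilon)\rceil$. The set $\mathcal U_{ball}^{box}$ has a separable $(1+\epsilon)$-approximation with $\ell=nm$ and $s=nm+n+1$.*

*Proof.* Consider the vectors $z=(z_0,\dots,z_{m-1})\ge0$ such that
$$z_r+2\sum_{p>r}z_p\le2^{-r},\qquad r=0,\dots,m-1,\tag{4}$$
and let $t(z)=\sum_rz_r$ and $\rho(z)=\sum_r2^{-r}z_r$. Expanding the square gives
$$\rho(z)-t(z)^2=\sum_rz_r\Big(2^{-r}-z_r-2\sum_{p>r}z_p\Big)\ge0.\tag{5}$$

Given $t_0\in[0,1]$, define $t_{r+1}=\min(t_r,2^{-r}-t_r)\in[0,2^{-r-1}]$. Put $z_r=t_r-t_{r+1}$ for $r<m-1$ and $z_{m-1}=t_{m-1}$. Then (4) holds and $t(z)=t_0$. For $r<m-1$, either $z_r=0$ or constraint $r$ is tight. Only the last term of (5) remains, so $\rho(z)\le t_0^2+4^{-m}$.

Take a copy $z^i$ of (4) for each $i\in N$ and set $\xi_i=t(z^i)$. Add the constraints $t(z^i)\le\bar\xi_i$ and $\sum_i\rho(z^i)\le1$. By (5), the resulting set lies in $\mathcal U_{ball}^{box}$. It contains $\mathcal U^{box}_{ball}/(1+\epsilon)$ because $(1+\epsilon)^{-2}+n4^{-m}\le(1-\epsilon)+\epsilon$. $\square$

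The next result does not assume separability. Its first part is the volume bound of [6], which ignores signs. Its second part is false for general extended formulations.

**Theorem 4.** *(i) Every $(1+\epsilon)$-approximation of $\mathcal U_{ball}$ has size at least $\frac{n-1}4\log_2\frac1{8\epsilon}$.*

*(ii) For each fixed $\alpha>1$, every $\alpha$-approximation of $\mathcal U_{ball}$ has size $\Omega(n\log n/\log\log n)$.*

Hence Proposition 2 is optimal up to a constant factor when $\epsilon\le n^{-\Omega(1)}$, and up to a factor $O(\log\log n)$ for all $\epsilon$.

We need two preliminaries. First, in any description we can delete the variables that are forced to zero or have $h_l=0$, and treat the upper bounds as constraints. This gives the *normal form* $\mathcal U_{ext}=\{\eta\ge0:A\eta\le\mathbf 1\}$, where $A\ge0$ has at most $\sigma$ rows and no zero column. By homogeneity,
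$$x^TH\eta\le F_{\mathcal K}(x)\,\|A\eta\|_\infty\qquad\text{for all }x,\eta\ge0.\tag{6}$$

Second, a sum $S$ of independent random variables in $[0,1]$ satisfies $\mathbb E e^{S}\le e^{2\mathbb ES}$. Let $S_1,\dots,S_m$ be such sums, possibly dependent on each other, and let $Y=\max\{0,\max_j(S_j-2\mathbb ES_j)\}$. Then $\Pr(Y>t)\le me^{-t}$, and integration gives
$$\mathbb EY\le(\mathbb EY^2)^{1/2}\le2+\ln m.\tag{7}$$

**Lemma 1.** *Let $\mathcal K\subseteq\mathcal U_{ball}$ be in normal form, with the variables scaled so that $\|h_l\|=1$. Let $u_l=1/\|a_l\|_\infty$. Every $\eta\in\mathcal U_{ext}$ satisfies*
$$\eta\le u,\qquad\|\eta\|\le1,\qquad u^T\eta\le(4+\ln\sigma)^2.$$

*Proof.* The first inequality is immediate. The columns of $H$ have non-negative inner products, so (6) with $x=H\zeta$ gives
$$\|\zeta\|\le\|H\zeta\|\le\|A\zeta\|_\infty\qquad\text{for all }\zeta\ge0.$$
This proves the second inequality. For the third, let $\zeta_l=u_l$ with probability $\eta_l/u_l$ and $\zeta_l=0$ otherwise, independently. Each entry of $A\zeta$ is a sum of independent variables in $[0,1]$, and its mean is at most $1$. By (7),
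$$u^T\eta=\mathbb E\|\zeta\|^2\le\mathbb E\|A\zeta\|_\infty^2\le(4+\ln\sigma)^2.\qquad\square$$

*Proof of Theorem 4.* (i) The polytope $\mathcal U_{ext}$ has at most $2^{s+2\ell}\le4^\sigma$ vertices. By (3), the balls of radius $\sqrt{2\epsilon}$ around their images cover all non-negative unit vectors. After deleting the last coordinate, they cover the non-negative part of the unit ball of $\mathbb R^{n-1}$. Comparing volumes gives $4^\sigma(2\epsilon)^{(n-1)/2}\ge2^{-(n-1)}$.

(ii) Put $\Lambda=\ln n$, assume $\sigma\le n\Lambda$, and normalize as in Lemma 1. Then $\sum_{i,l}h_{il}^2=\ell$. Fix $k\in[n^{1/4},n^{1/2}]$. Write $H=H^-+H^k+H^+$, where the three matrices keep the entries whose ratio $h_{il}/u_l$ lies respectively below, inside and above the interval
$$I_k=[\sqrt k\,\Lambda^{-4},\ \sqrt k\,\Lambda^4].$$

Let $x\in\{0,1\}^n$ have independent entries of mean $p=k/n$, and let $\eta\in\mathcal U_{ext}$ maximize $x^TH\eta$. By (2) and Chebyshev's inequality,
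$$\mathbb E\,x^TH\eta\ge(1/\alpha-o(1))\sqrt k.\tag{8}$$
All $o(\cdot)$ terms here and below are uniform in $k$. Note that $p\,\mathbf 1^TH\eta\le p\sqrt n=o(\sqrt k)$. We bound the contribution of each matrix to (8).

An entry of $H^+$ satisfies $h_{il}\eta_l\le h_{il}u_l\le h_{il}^2/(\sqrt k\Lambda^4)$. Hence
$$\mathbb E\,x^TH^+\eta\le p\ell/(\sqrt k\Lambda^4)=o(\sqrt k).$$

The $l$-th entry of $x^TH^-$ is a sum of independent variables bounded by $u_l\sqrt k\Lambda^{-4}$. Divide each sum by this bound and define $Y$ as in (7). Then
$$x^TH^-\eta\le2p\,\mathbf 1^TH\eta+Y\sqrt k\,\Lambda^{-4}\,u^T\eta.$$
By (7) and Lemma 1, the expectation of the right-hand side is $o(\sqrt k)$.

Finally, $\|\eta\|\le1$ gives $x^TH^k\eta\le p\,\mathbf 1^TH\eta+\|(H^k)^T(x-p\mathbf 1)\|$. The square of the last norm has expectation at most $p\|H^k\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Comparing with (8), we obtain
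$$\|H^k\|_F^2\ge(1/\alpha^2-o(1))\,n.$$

Let $k$ run through a geometric progression of ratio $\Lambda^{17}$ in $[n^{1/4},n^{1/2}]$. This gives $\Omega(\log n/\log\log n)$ disjoint intervals $I_k$, and $\ell\ge\sum_k\|H^k\|_F^2$ proves the result. $\square$

The factor $\log\log n$ cannot be removed from part (ii), as we show in Appendix A.

## 4. Polyhedral uncertainty

We now construct a polytope for which non-negativity costs much more. It is based on the alternating $\ell_1$- and $\ell_\infty$-sums familiar from convex geometry, see [17].

Consider the complete $4$-ary tree of height $q$, whose $n=4^q$ leaves form the set $N$. Leaves have height $0$. The children of each internal node $z$ are grouped in two pairs, $\{z_1,z_2\}$ and $\{z_3,z_4\}$. Let $\mathcal Q$ be the set of vectors $0\le\xi\le\mathbf 1$, indexed by all the nodes, that satisfy
$$\xi_{z_1}=\xi_{z_2},\qquad\xi_{z_3}=\xi_{z_4},\qquad\xi_{z_1}+\xi_{z_3}=\xi_z\tag{9}$$
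at every internal node. Let $\mathcal U_{tree}$ be the projection of $\mathcal Q$ on the leaves. By definition, it has an extended formulation of size $O(n)$.

**Theorem 5.** *Every $\alpha$-approximation of $\mathcal U_{tree}$ of size $\sigma$ satisfies*
$$\alpha\ge\frac{\sqrt n}{4(q+1)^2\ln^2(2en\sigma)}.$$
*This holds without separability, and even if (2) is only required for $x\in\{0,1\}^n$.*

In particular, for fixed $0<\delta\le1/2$, the factor $\alpha=n^{1/2-\delta}$ requires size $\exp(\Omega(n^{\delta/2}/\log n))$.

The proof compares two independent random subtrees $V$ and $W$. Both contain the root, and each of their internal nodes selects two children, independently of the other nodes:

- in $V$, it selects one of its two pairs uniformly;
- in $W$, it selects one child uniformly from each pair.

In both subtrees, a child of a selected node is selected with probability $1/2$. We denote by $v,w\in\{0,1\}^n$ the incidence vectors of the leaves of $V$ and $W$.

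The incidence vector of all the nodes of $V$ belongs to $\mathcal Q$, and $V$ has $2^q$ leaves. On the other hand, (9) gives $\sum_iw_i\xi_i=\xi_{\rm root}$ on $\mathcal Q$. Hence, for all outcomes,
$$F_{\mathcal U_{tree}}(v)\ge\sqrt n,\qquad F_{\mathcal U_{tree}}(w)\le1.\tag{10}$$

We will show that a small extended knapsack set cannot distinguish $v$ from $w$ so well. For $g\in\mathbb R_+^n$ and a node $z$ of height $j$, let
$$\mu_g(z)=2^{-j}\sum_{i\in N_z}g_i,$$
where $N_z$ is the set of leaves of the subtree rooted at $z$. For either random subtree, this is the expected weight selected in $N_z$, given that $z$ is selected.

**Lemma 2.** *Let $\lambda>0$ and suppose that $\mu_g(z)\le\lambda$ for every node $z$. Then, for $x=v$ and for $x=w$,*
$$\mathbb E\exp\Big(\frac{g^Tx}{\lambda(q+1)}\Big)\le e.$$

*Proof.* We may take $\lambda=1$. Let $X_j$ be the sum of $\mu_g$ over the selected nodes of height $j$, so that $X_0=g^Tx$ and $X_q\le1$. Given the selected nodes $z$ of height $j\ge1$, the variable $X_{j-1}$ is a sum of independent terms $Y_z\in[0,2\mu_g(z)]$ of mean $\mu_g(z)\le1$. By convexity, for $t\ge0$,
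$$\mathbb Ee^{tY_z}\le e^{t\mu_g(z)}\cosh(t\mu_g(z))\le e^{(t+t^2/2)\mu_g(z)}.$$
The numbers $t_j=1/(q+1-j)$ satisfy $t_{j-1}+t_{j-1}^2/2\le t_j$. Thus $\mathbb Ee^{t_{j-1}X_{j-1}}\le\mathbb Ee^{t_jX_j}$, and the result follows from $t_qX_q\le1$. $\square$

The next lemma shows that a column of $H$ can only have a large weight on $V$ through leaves at which it is also useful for $W$. Define
$$\kappa_{il}=\mathbb E[h_l^Tw\mid w_i=1]\ge h_{il},\qquad r=(q+1)\ln(2en\sigma).$$

**Lemma 3.** *With probability at least $1/2$, all the columns of $H$ satisfy*
$$(h_l^Tv)^2\le2r\sum_{i\in N}v_ih_{il}\kappa_{il}.\tag{11}$$

*Proof.* Fix $i$ and $l$ with $h_{il}>0$. Let $g=g^{il}$ be obtained from $h_l$ by setting to zero the entries $i'$ with $\kappa_{i'l}>\kappa_{il}$. For a node $z$, let $X=\sum_{i'\in N_z}g_{i'}w_{i'}$. Since $X\le h_l^Tw$,
$$\mu_g(z)^2\le\mathbb E[X^2\mid z\in W]=\sum_{i'\in N_z}g_{i'}\Pr(w_{i'}=1\mid z\in W)\,\mathbb E[X\mid w_{i'}=1]\le\kappa_{il}\,\mu_g(z).$$
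So $\mu_g(z)\le\kappa_{il}$ for all $z$. Lemma 2, now applied to $v$, and Markov's inequality give
$$\Pr\big((g^{il})^Tv>r\kappa_{il}\big)\le1/(2n\sigma).$$
With probability at least $1/2$, none of these at most $n\sigma$ events occurs. In that case, we expand the square and charge each product to a factor with the larger value of $\kappa$:
$$(h_l^Tv)^2\le2\sum_{i:\,h_{il}>0}v_ih_{il}\,(g^{il})^Tv\le2r\sum_iv_ih_{il}\kappa_{il}.\qquad\square$$

**Lemma 4.** *Let $\mathcal K$ be an extended knapsack set of size $\sigma$. If $F_{\mathcal K}(v)\ge\gamma$ and $F_{\mathcal K}(w)\le1$ for all outcomes, then $\gamma\le4r^2$.*

*Proof.* Put $\mathcal K$ in normal form. For each outcome $v$, choose $\eta^v\in\mathcal U_{ext}$ with $v^TH\eta^v\ge\gamma$. We split this solution among the leaves of $V$ and reassemble the parts along $W$. Define
$$\eta_l^{v,i}=\eta^v_l\,\frac{v_ih_{il}}{h_l^Tv},\qquad y^i=\mathbb E[\eta^{v,i}\mid v_i=1],\qquad y(w)=\sum_{i\in N}w_iy^i,$$
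with the convention $0/0=0$. Note that $\sum_i\eta^{v,i}\le\eta^v$.

We first show that $y(w)$ is nearly feasible. Fix a row $j$ of $A$ and put $g_i=(Ay^i)_j$. For every node $z$,
$$\mu_g(z)=\mathbb E\Big[\sum_{i\in N_z}(A\eta^{v,i})_j\ \Big|\ z\in V\Big]\le1.$$
Since $(Ay(w))_j=g^Tw$, Lemma 2 applies to each row. Summing over the rows and using Jensen's inequality gives
$$\mathbb E\|Ay(w)\|_\infty\le(q+1)\ln(e\sigma)\le r.$$
Together with (6) and $F_{\mathcal K}(w)\le1$, this yields $\mathbb E\,w^THy(w)\le r$.

We next bound the same expectation from below. Since $\Pr(w_i=1)=\Pr(v_i=1)$,
$$\mathbb E\,w^THy(w)=\sum_i\Pr(w_i=1)\sum_ly^i_l\kappa_{il}=\mathbb E\sum_l\eta_l^v\,\frac{\sum_iv_ih_{il}\kappa_{il}}{h_l^Tv}.$$
The last sum is non-negative. Whenever (11) holds, it is at least $v^TH\eta^v/(2r)\ge\gamma/(2r)$. Lemma 3 therefore gives $\gamma/(4r)\le r$. $\square$

*Proof of Theorem 5.* By (2) and (10), Lemma 4 applies with $\gamma=\sqrt n/\alpha$. $\square$

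Theorem 5 says that $\ln(2en\sigma)\ge n^{1/4}/(2(q+1)\sqrt\alpha)$. This is tight up to logarithmic factors over the whole range of $\alpha$.

**Proposition 3.** *For $\alpha=2^a$ with $a\in\{0,\dots,q\}$, the set $\mathcal U_{tree}$ has an $\alpha$-approximation of size $n\,2^{O(n^{1/4}/\sqrt\alpha)}$.*

*Proof.* Let $F_z(x)=x_z$ at the leaves and $F_z=\max(F_{z_1}+F_{z_2},F_{z_3}+F_{z_4})$ at the other nodes. Then $F_{\mathcal U_{tree}}=F_{\rm root}$ on $\mathbb R^n_+$. Replacing the maximum by the mean in the top $a$ levels loses a factor of at most $\alpha$. The resulting function is $2^{-a}\sum_zF_z$, where $z$ runs over the nodes of height $q-a$. It suffices to represent each of these $F_z$ exactly.

Let $j=\lceil(q-a)/2\rceil$. For each node $z'$ of height $j$ in the subtree of $z$, introduce one variable for each outcome of $V$ started at $z'$. Its column in $H$ is the incidence vector of the leaves of that outcome. Let $y_{z'}$ be the sum of these variables. For each outcome of $W$ started at $z$ and stopped at height $j$, require that the $y_{z'}$ of its last nodes sum to at most $1$.

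Extend $y$ upwards by $y_u=\max(y_{u_1},y_{u_2})+\max(y_{u_3},y_{u_4})$. The constraints then read $y_z\le1$. Proceeding from $z$ downwards, we see that this holds exactly when $y$ can be increased to a solution of (9) with value $1$ at $z$. For given $y$, the best objective value is $\sum_{z'}y_{z'}F_{z'}(x)$, so the overall maximum is $F_z(x)$.

In total there are at most $n4^{2^j}$ variables and at most $n4^{2^j}$ constraints, and $2^j\le\sqrt2\,n^{1/4}/\sqrt\alpha$. $\square$

## 5. Correlated ellipsoid with upper bounds

Theorem 2 covers the intersection of a box with an axis-parallel ellipsoid. The assumption on the axes cannot be dropped, even if we allow many constraints and a polynomial approximation factor.

**Corollary 1.** *Let $n=4^q$ and $n'=(4n-1)/3$. There is an ellipsoid $\mathcal E\subset\mathbb R^{n'}$ centered at the origin such that every $\alpha$-approximation of $\mathcal E\cap[0,1]^{n'}$ of size $\sigma$ satisfies*
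$$\alpha\ge\frac{\sqrt n}{8(q+1)^2\ln^2(2en\sigma)}.$$

*Proof.* The tree has $n'<2n$ nodes. Write the $n-1$ equations (9) as $M\xi=0$, and let
$$\mathcal E=\{\xi:n\|M\xi\|^2+\|\xi\|^2/(2n)\le1\},\qquad\mathcal U=\mathcal E\cap[0,1]^{n'}.$$
Extend $v$ and $w$ by zeros on the internal nodes. Since $\mathcal Q\subseteq\mathcal U$, we have $F_{\mathcal U}(v)\ge\sqrt n$.

The quantity $w^T\xi-\xi_{\rm root}$ is a combination of the entries of $M\xi$ with coefficients in $\{0,\pm1\}$. On $\mathcal E$, it is therefore at most $\sqrt n\|M\xi\|\le1$, so $F_{\mathcal U}(w)\le2$. Project the approximation on the leaves, divide it by $2$, and apply Lemma 4 with $\gamma=\sqrt n/(2\alpha)$. $\square$

The exponent $1/2$ in Theorem 5 and Corollary 1 cannot be increased. This follows from John's theorem, used as in Goemans et al. [18].

**Proposition 4.** *Every non-empty compact convex set $\mathcal U\subset\mathbb R^n_+$ has a separable $\frac32\sqrt n$-approximation with $s=1$ and $\ell=O(n\log n)$.*

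*Proof.* Ignore the coordinates that vanish on $\mathcal U$. Let $\mathcal B$ be the convex body of the vectors whose componentwise absolute value is dominated by a point of $\mathcal U$. Then $F_{\mathcal B}=F_{\mathcal U}$ on $\mathbb R_+^n$. By John's theorem, the symmetric body $\mathcal B$ contains a unique ellipsoid $\mathcal E$ of largest volume, and $\mathcal B\subseteq\sqrt n\,\mathcal E$. By uniqueness, $\mathcal E$ is invariant under sign changes, so it is centered and axis-parallel. Apply Proposition 1 with $\bar\xi=\mathbf 1$ and $\epsilon=1/2$, and scale the rows of $H$ by the semi-axes of $\mathcal E$. $\square$

## 6. Conclusion

We have measured the cost of describing uncertainty with non-negative coefficients. Axis-parallel ellipsoids have knapsack approximations of nearly linear size, but none of linear size for any fixed factor. Some polytopes with compact extended formulations, and some intersections of an ellipsoid with a box, behave very differently. For them, no description of polynomial size improves on the factor $\sqrt n$ by more than a polylogarithmic factor.

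Several questions remain. For small fixed $\epsilon$, our bounds for the ball differ by a factor $\log\log n$. We do not know whether Theorem 3 holds without separability. Finally, Corollary 1 uses the box, and it would be interesting to settle the case of an ellipsoid alone whose covariance matrix has non-negative entries.

## References

[1] A. Ben-Tal, L. El Ghaoui, A. Nemirovski, Robust Optimization, Princeton University Press, 2009.

[2] C. Buchheim, J. Kurtz, Robust combinatorial optimization under convex and discrete cost uncertainty, EURO J. Comput. Optim. 6 (2018) 211–238.

[3] D. Bertsimas, M. Sim, Robust discrete optimization and network flows, Math. Program. 98 (2003) 49–71.

[4] M. Poss, Robust combinatorial optimization with knapsack uncertainty, Discrete Optim. 27 (2018) 88–102.

[5] J. Han, K. Lee, C. Lee, K.-S. Choi, S. Park, Robust optimization approach for a chance-constrained binary knapsack problem, Math. Program. 157 (2016) 277–296.

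[6] A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, Math. Oper. Res. 26 (2001) 193–205.

[7] G. Li, K. Shu, Bounds on the semidefinite programming complexity of the Euclidean ball, arXiv:2609.21089, 2026.

[8] M. Luby, N. Nisan, A parallel approximation algorithm for positive linear programming, in: STOC, 1993, pp. 448–457.

[9] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.

[10] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, J. ACM 62 (2015) 17.

[11] V. Kaibel, K. Pashkovich, D. O. Theis, Symmetry matters for sizes of extended formulations, SIAM J. Discrete Math. 26 (2012) 1361–1382.

[12] E. Nikolova, Approximation algorithms for reliable stochastic combinatorial optimization, in: APPROX-RANDOM, 2010, pp. 338–351.

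[13] C. Buchheim, A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization, Discrete Appl. Math. 285 (2020) 591–593.

[14] D. Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks 94 (2017) 103–114.

[15] B. Beach, R. Hildebrand, J. Huchette, Compact mixed-integer programming formulations in quadratic optimization, J. Global Optim. 84 (2022) 869–912.

[16] B. Gärtner, C. Helbling, Y. Ota, T. Takahashi, Large shadows from sparse inequalities, arXiv:1308.2495, 2013.

[17] T. Figiel, J. Lindenstrauss, V. D. Milman, The dimension of almost spherical sections of convex bodies, Acta Math. 139 (1977) 53–94.

[18] M. X. Goemans, N. J. A. Harvey, S. Iwata, V. Mirrokni, Approximating submodular functions everywhere, in: SODA, 2009, pp. 535–544.

[19] A. W. Marcus, D. A. Spielman, N. Srivastava, Interlacing families IV: Bipartite Ramanujan graphs of all sizes, SIAM J. Comput. 47 (2018) 2488–2509.

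## Appendix A. Constant-factor approximation of the ball

We show that Theorem 4(ii) is tight for large constant factors. The construction is not separable. Each variable serves $\Theta(\log\log n)$ orders of magnitude, and the norm is controlled by many low-dimensional tests.

**Theorem 6.** *The set $\mathcal U_{ball}$ has a $10^5$-approximation of size $O(n\log n/\log\log n)$.*

*Proof.* Let
$$D=\lceil400\ln n\rceil,\qquad p=\lfloor\tfrac14\log_8\ln n\rfloor,\qquad R=8^p,\qquad M=16R^2=O(\sqrt{\log n}).$$
Let $\omega$ be the largest integer with $D^2R^{2\omega}5^M\le n$, so that $\omega=O(\log n/\log\log n)$.

By [19], there is a $D$-regular bipartite multigraph with $n$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{D-1}$. Let $G$ be this matrix divided by $\sqrt D$. Then
$$\|Gy\|^2\le4\|y\|^2+(D/n)(\mathbf 1^Ty)^2,\tag{12}$$
and the same holds for $G^T$. If $T$ is a set of at most $n/D$ rows, then $\|G^T\mathbf 1_T\|^2\le5|T|$ and $\mathbf 1^TG^T\mathbf 1_T=\sqrt D|T|$. By the Cauchy–Schwarz inequality, $T$ has at least $D|T|/5$ neighbors.

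*Construction.* For $0\le k<\omega$ and each column $l$ of $G$, introduce a variable
$$0\le\eta_{kl}\le u_k:=R^{-k}/\sqrt D.$$
Set $\zeta_l=\sum_k\eta_{kl}$ and $\xi=G\zeta$. For each $k$, partition $[0,1)$ into $DR^{2k}$ intervals of length $u_k^2$. These partitions are nested. Independently and uniformly, give each variable an interval $I_{kl}$ of its partition and a color in $\{1,\dots,M\}$.

For $t\in[0,1)$, define $y(t)\in\mathbb R^M_+$ by summing, for each color, the ratios $\eta_{kl}/u_k$ of the variables of that color with $t\in I_{kl}$. Let $\mathcal N$ be a $\frac12$-net of the set of non-negative unit vectors of $\mathbb R^M$, chosen inside that set, with $|\mathcal N|\le5^M$. Define $\mathcal K$ by the constraints
$$\sum_{k,l}u_k\eta_{kl}\le R,\qquad a^Ty(t)\le3\quad(a\in\mathcal N,\ t\in[0,1)).\tag{13}$$
There are $n\omega$ variables and at most $1+DR^{2\omega}5^M\le n+1$ distinct constraints.

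*Upper bound on $F_{\mathcal K}$.* The constraints imply $\|y(t)\|\le6$, so $\sum_{k,l}\eta_{kl}^2\le\int_0^1\|y(t)\|^2dt\le36$. Since $\sum_{k'>k}u_{k'}\le2u_k/R$,
$$\|\zeta\|^2\le36+(4/R)\sum_{k,l}u_k\eta_{kl}\le40.$$
Moreover, $\mathbf 1^T\zeta\le R/u_{\omega-1}=R^\omega\sqrt D$. By (12), every $\xi\in\mathcal K$ satisfies $\|\xi\|^2\le161<13^2$.

*Lower bound on $F_{\mathcal K}$.* Let $x\ge0$ be a unit vector. For $0\le j<p\omega$, put
$$T_j=\{i:8^{-j}\le x_i<8^{1-j}\},\qquad e_j=64^{-j}|T_j|.$$
These sets contain exactly the indices with $x_i\ge\tau:=8R^{-\omega}$. Let $x'$ keep these coordinates of $x$ and vanish elsewhere. Then $\|x'\|^2/64\le\sum_je_j\le1$.

Call $j$ *dominant* if $T_j\ne\emptyset$ and $|T_j|\ge10\sum_{j'<j}|T_{j'}|$. The other values of $j$ contribute at most $\frac{10}{63}\sum_je_j$ to the sum $\sum_je_j$. For dominant $j$, let $C_j$ be the set of neighbors of $T_j$ that are not neighbors of an earlier set. Since $|T_j|\le R^{2\omega}\le n/D$,
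$$D|T_j|/10\le|C_j|\le D|T_j|.$$

Start from $\eta=0$. Scan the dominant $j$ in increasing order and, for each of them, the columns $l\in C_j$ in increasing order. Put $k=\lfloor j/p\rfloor$. Let $f(t)$ be the sum of $(\eta_{k'l'}/u_{k'})^2$ over the accepted variables whose interval contains $t$. Earlier intervals are at least as long as $I_{kl}$, so $f$ is constant on $I_{kl}$.

*Accept* the variable $\eta_{kl}$ if this constant is at most $4$ and no accepted variable whose interval contains $I_{kl}$ has the same color. In that case, set $\eta_{kl}=8^{-j}/\sqrt D\in[u_k/R,u_k]$.

At all times, $\int_0^1f=\sum\eta_{kl}^2\le\sum_je_j\le1$. The final vector satisfies (13), because $u_k\eta_{kl}\le R\eta_{kl}^2$ and $\|y(t)\|^2=f(t)\le5$.

No variable is scanned twice, so its interval and color are independent of the past. By Markov's inequality, the first test fails with probability at most $1/4$. If it succeeds, at most $4R^2=M/4$ colors are forbidden. Hence each variable is accepted with conditional probability at least $1/2$. By comparison with a binomial variable, fewer than $|C_j|/4$ variables are accepted in round $j$ with probability at most
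$$e^{-|C_j|/8}\le n^{-5|T_j|}.$$

This event depends on $x$ only through $(T_0,\dots,T_j)$. If $j$ is dominant and $|T_j|=m$, these sets contain at most $2m$ indices, so there are at most $(np\omega+1)^{2m}\le n^{4m}$ such sequences. Since $\sum_{m\ge1}n^{-m}<1$, some choice of intervals and colors avoids all these events, for all $x$ simultaneously. Fix such a choice. Each variable accepted in round $j$ adds at least $64^{-j}/D$ to $x^TG\zeta$. Therefore
$$F_{\mathcal K}(x)\ge\sum_{j\text{ dominant}}e_j/40\ge\|x'\|^2/5120.$$

*Small coordinates.* Let $\mathcal K'$ be given by Proposition 1 with $\epsilon=1/2$ and $\bar\xi=\tau\mathbf 1$. By the maximality of $\omega$, we have $\tau\sqrt n\le8DR\,5^{M/2}$, so $\mathcal K'$ has size $O(n\sqrt{\log n})$. It lies in $\mathcal U_{ball}$ and satisfies $F_{\mathcal K'}(x)\ge\frac23\|x-x'\|^2$.

The Minkowski sum $\mathcal K+\mathcal K'$ is an extended knapsack set whose size is the sum of the two sizes. On non-negative unit vectors, $F_{\mathcal K+\mathcal K'}$ lies between $1/5120$ and $14$. Dividing this set by $14$ proves the theorem. $\square$
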